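# Greedy Linear Contextual Bandits with Relaxed Sparsity: The Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy policy for linear contextual bandits with $K\ge3$ arms, a shared covariate in $\mathbb R^d$, and one parameter per arm. With two arms, diverse covariates are known to give logarithmic regret without exploration. We determine when this remains true for more arms, and what the regret is otherwise. The arms are affinely independent and share a support of size $s_0$, and the policy fits $s$-sparse least squares with a working sparsity $s\ge s_0$. Regret is governed by an effective dimension $D$, which equals $s_0$ if $s=s_0$ and jumps to $d$ as soon as $s>s_0$. For $K\ge5$, the expected regret is $\widetilde\Theta(T^{2-D/(K-2)})$ if $D<2K-4$, polylogarithmic if $D=2K-4$, and $O(\log T)$ if $D>2K-4$. For $K=3$ it is always $O(\log T)$. For $K=4$ the same upper bounds hold, and a noise-dependent gap remains only at $D=3$. Taking $s=d$ gives the regret of ordinary greedy least squares. Taking $s=s_0+1$ shows that one spare coordinate can turn polynomial regret into logarithmic regret.

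## 1 Introduction

Since the work of Bastani, Bayati and Khosravi (2021), it has been known that a contextual bandit can sometimes be solved without exploring. The greedy policy fits one linear model per arm and always pulls the arm with the largest predicted reward. It is a natural choice where experimentation is costly or unethical, and it performs well on many data sets (Bietti et al. 2021). With two arms and diverse covariates, it attains the optimal $O(\log T)$ regret. However, the argument breaks down for $K\ge3$, because an arm whose estimate lies near the convex hull of the other estimates may almost never be pulled. For this case, Bastani et al. prove only a lower bound on the probability of success. This leaves open when the greedy policy is rate optimal with more than two arms, and how large its regret is when it is not.

In this paper, we answer both questions for affinely independent arms. For the sparse case, we take an idea from the work of Ma, Xia and Jiang (2023) on sparse bandits with knapsacks. It is to let the estimator carry more coordinates than the true sparsity. As in their work, near the optimal policy, greedy decisions and accurate estimates sustain each other. Ma et al. reach this local region by uniform sampling, and they use the extra coordinates to stabilize hard thresholding. We show that the extra coordinates can also replace the uniform sampling, and we compute how long the greedy policy takes to reach the local region unaided.

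### 1.1 Main Results and Contributions

First, we prove that the greedy policy estimates each arm at nearly the parametric rate in that arm's own number of pulls (Theorem 1). No diversity condition is imposed on the policy's decisions. The only way to fail is therefore to starve an arm.

Second, we bound the probability of starvation (Theorem 2) and obtain upper and lower regret bounds (Theorems 3 and 4). For $K\ge5$, they identify the exponent $2-D/(K-2)$ and the threshold $D=2K-4$. The bounds hold instance by instance.

Third, we show that the effective dimension is discontinuous in the working sparsity. A policy that is told the exact sparsity can have polynomial regret, while the same policy with one more coordinate has logarithmic regret (Corollary 1). The dense case answers the original question (Corollary 2).

### 1.2 Related Literature

Goldenshluger and Zeevi (2013) established $\log T$ as the optimal rate for two arms under a margin condition, using forced sampling. The closest work to ours is Bastani et al. (2021), described above. Kannan et al. (2018) allow many arms with separate parameters and independently perturbed contexts. They obtain $\widetilde O(\sqrt T)$ regret with high probability after a sufficiently long warm start. Kim and Oh (2024) obtain polylogarithmic regret when all arms share one parameter, so that every pull informs every arm.

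On the negative side, Banihashem et al. (2023) quantify the failure of greedy behavior without contexts. Slivkins, Xu and Zuo (2025) characterize linear versus sublinear regret for finite reward classes through self-identifiability. Our Lemma 1 is a quantitative relative of that property. In their finite setting, regret is either logarithmic or linear, whereas we find intermediate polynomial rates.

For sparse bandits, Bastani and Bayati (2020) use forced sampling, and Oh et al. (2021) analyze a greedy policy with a shared parameter. Ma et al. (2023) treat separate parameters. Their results for greedy selection either assume diversity along the algorithm's own trajectory or begin with uniform sampling. Relaxed sparsity in hard thresholding goes back at least to Jain et al. (2014).

## 2 Notations

We write $[K]=\{1,\dots,K\}$ and $k=K-2$. The Euclidean norm is $|x|$, and $\|x\|_V^2=x^\top Vx$. The condition number of $V$ is $\kappa(V)$, and $P_W$ is the orthogonal projection onto $W$. For $I\subseteq[d]$, $\mathbb R^I$ denotes the vectors supported in $I$.

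The positive constants $c,C$ may change from line to line. They may depend on the instance, including $d$ and $K$, and on the initialization, but never on time. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of the logarithm of time.

## 3 Linear Contextual Bandits with Many Arms

There are $K\ge3$ arms with unknown parameters $\theta_1,\dots,\theta_K\in\mathbb R^d$. In round $t$, the decision maker sees a covariate $x_t$, drawn independently from a density $f$. It pulls an arm $a_t$ and observes
$$y_t=\langle x_t,\theta_{a_t}\rangle+\xi_t,$$
where the $\xi_t\sim N(0,\sigma^2)$ are independent and $\sigma>0$. The history after round $t$ is $\mathcal F_t$, and
$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\langle x_t,\theta_a\rangle-\langle x_t,\theta_{a_t}\rangle\Big).$$

### 3.1 Covariates and sparsity structure

**Assumption 1.**

1. There are $f_-,f_+>0$ and $R\ge1$ with $f_-\mathbf 1\{|x|\le1\}\le f(x)\le f_+\mathbf 1\{|x|\le R\}$.
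2. The vectors $\theta_a$ are affinely independent and have the same support $J$, with $|J|=s_0$.

The first part implies the covariate diversity and margin conditions of Bastani et al. (2021). The second forces $s_0\ge K-1$, and then holds for almost every choice of parameters in $\mathbb R^J$. The dense case $J=[d]$ is allowed. We write $\mathcal A_a$ for the affine hull of $\{\theta_b:b\ne a\}$, which has dimension $k$.

Each $\theta_a$ is a vertex of a simplex. We can thus fix $\delta_0>0$, $p_*\in(0,1/2)$ and balls $\mathcal B_a$ inside the unit ball such that
$$\mathbb P(x\in\mathcal B_a)\ge2p_*,\qquad \langle x,\theta_a-\theta_b\rangle>2\delta_0\quad(x\in\mathcal B_a,\ b\ne a).\tag{1}$$
If the estimates of $a$ and $b$ are both $\delta_0$-accurate, then $a$ beats $b$ on $\mathcal B_a$. We also take $\delta_0$ smaller than the magnitude of every nonzero entry of every $\theta_a$.

## 4 Sparse Estimation without Exploration

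For each arm, the policy maintains a Gram matrix $V$ and an unrestricted least-squares fit $\bar\theta$. The penalized squared loss of a vector $\theta$ is $\|\theta-\bar\theta\|_V^2$ plus a constant. Its minimizer over $\mathbb R^I$ is $\theta^I=G^IV\bar\theta$, where $G^I$ is $(V_{II})^{-1}$ padded with zeros.

**Algorithm 1: Greedy policy with working sparsity $s$**

*Input:* $s\in\{s_0,\dots,d\}$, and $V_{a,0}\succ0$, $\bar\theta_{a,0}\in\mathbb R^d$ for each arm.

For $t=1,2,\dots$:

1. For each arm, set $\hat\theta_{a,t-1}=\theta^I_{a,t-1}$, where $I$ has the smallest loss among sets of size $s$.
2. Pull $a_t=\arg\max_a\langle x_t,\hat\theta_{a,t-1}\rangle$ and observe $y_t$.
3. For arm $a_t$, add $x_tx_t^\top$ to $V$ and add $x_ty_t$ to $V\bar\theta$.

Ties in steps 1 and 2 are broken by a fixed order.

For $s=d$, this is greedy ridge regression. We exclude one degenerate initialization.

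**Assumption 2.** For every arm $a$ and each $I\in\{J,[d]\}$, we have $\theta^I_{a,0}\notin\mathcal A_a$.

For the usual choice $\bar\theta_{a,0}=0$, this says $0\notin\mathcal A_a$, which holds for almost every instance. The **effective dimension** is
$$D=\begin{cases}s_0,&s=s_0,\\ d,&s>s_0.\end{cases}$$

Let $N_{a,t}$ count the pulls of arm $a$ up to round $t$. Put $e_{a,t}=\hat\theta_{a,t}-\theta_a$ and $\bar e_{a,t}=\bar\theta_{a,t}-\theta_a$. Given estimates $v=(v_1,\dots,v_K)$, let $a(x)$ be the greedy arm at $x$. The *cell* of arm $a$ is the cone $\{x:a(x)=a\}$, and its probability is $p_a(v)$. We write $p_{a,t}=\mathbb P(a_{t+1}=a\mid\mathcal F_t)$.

A thin cell supplies poorly spread data. The next lemma shows that pulls from thin cells can be charged to large prediction errors.

**Lemma 1.** Under Assumption 1, there are $c_1,p_1>0$ such that, for all $v$ and all $a$ with $p_a(v)<p_1$,
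$$\mathbb P\big(|\langle x,v_{a(x)}-\theta_{a(x)}\rangle|\ge c_1\big)\ge c_1p_a(v).$$

Least squares makes few large prediction errors, so few pulls come from thin cells.

**Theorem 1.** Under Assumption 1, for all large $t$, the following holds with probability at least $1-t^{-d}$. For every arm $a$ and every $u\le t$,
$$\lambda_{\min}(V_{a,u})\ge cN_{a,u}-C\log^2t,\qquad |e_{a,u}|^2\le\frac{C\log^3t}{1+N_{a,u}}.$$

## 5 Starvation of an Arm

### 5.1 Thin cells and spare coordinates

The size of a cell is controlled by the distance from its estimate to the convex hull of the other estimates.

**Lemma 2.** Suppose Assumption 1 holds, and fix an arm $a$.

(i) Let $H\subseteq[K]\setminus\{a\}$ be nonempty, with $|v_b-\theta_b|\le\delta_0$ for $b\in H$. If $w$ has distance $\Delta$ from $\operatorname{conv}\{v_b:b\in H\}$, then
$$\mathbb P\Big(\langle x,w\rangle>\max_{b\in H}\langle x,v_b\rangle\Big)\ge c\min(1,\Delta)^k.$$

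(ii) Fix a compact subset $\mathcal O$ of the relative interior of $\operatorname{conv}\{\theta_b:b\ne a\}$. If $\operatorname{dist}(v_a,\mathcal O)\le r$ and $|v_b-\theta_b|\le\epsilon$ for all $b\neq a$, then $p_a(v)\le C(r+\epsilon)^k$.

The working sparsity enters through the following fact.

**Lemma 3.** Suppose $\operatorname{dist}(\hat\theta_{a,t},\mathcal A_a)\le r$. Then either $s=s_0$ and $\hat\theta_{a,t}=\theta^J_{a,t}$, or $|\hat\theta_{a,t}-\bar\theta_{a,t}|\le\sqrt d\,\kappa(V_{a,t})\,r$.

**Remark 1.** A spare coordinate goes to the irrelevant feature that best fits the residual. It can be small only if *all* irrelevant features fit poorly. One spare coordinate therefore makes starvation as unlikely as it is in the full space.

### 5.2 Reaching the local region

We call the policy *settled* at time $t$ if $|e_{a,t}|\le\delta_0$ and $\lambda_{\min}(V_{a,t})\ge c_0t$ for every arm.

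**Theorem 2.** Under Assumptions 1 and 2, there is $c_0>0$ such that
$$\mathbb P(\text{not settled at time }t)=\begin{cases}\widetilde O\big(t^{-(D-k)/k}\big),&K\ge4,\\ \widetilde O\big(t^{-3/2}\big),&K=3.\end{cases}$$

To starve for $t$ rounds, an estimate must lie within about $t^{-1/k}$ of a $k$-dimensional set. In dimension $D$, such a tube has volume of order $t^{-(D-k)/k}$. The main difficulty is to show that adaptive sampling does not make the tube much easier to hit than its volume suggests.

## 6 Regret of the Greedy Policy

### 6.1 Regret analysis

In settled rounds, the margin condition bounds regret by the squared estimation error. Theorem 2 accounts for the other rounds.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\operatorname{Regret}(T)=\begin{cases}O(\log T),&K=3\ \text{ or }\ D>2K-4,\\ \widetilde O\big(T^{2-D/(K-2)}\big),&K\ge4\ \text{ and }\ D\le2K-4.\end{cases}$$

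### 6.2 A matching lower bound

The polynomial rates cannot be avoided by a better initialization.

**Theorem 4.** Under Assumption 1, for every initialization and all large $T$,
$$\operatorname{Regret}(T)\ge\begin{cases}c\,T^{2-D/(K-2)},&K\ge5,\\ c\,T^{2-D/2-C_1\sigma^2},&K=4,\end{cases}$$
where $C_1$ depends only on $f$ and $\theta_1,\dots,\theta_K$.

**Remark 2.** The frequently pulled arms fluctuate at scale $t^{-1/2}$. This alone can give a starving arm a cell of probability about $t^{-k/2}$. These probabilities are summable exactly when $K\ge5$, which is why three and four arms behave differently.

### 6.3 Improved regret with one spare coordinate

Theorems 3 and 4 immediately give the following separation.

**Corollary 1.** Suppose Assumptions 1 and 2 hold, $K\ge5$, and $s_0<2K-4<d$. With $s=s_0$, the regret is $\widetilde\Theta(T^{2-s_0/(K-2)})$. With $s=s_0+1$, it is $O(\log T)$.

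For example, with twelve arms, eleven relevant features and $d\geq 21$, the regret falls from $\widetilde\Theta(T^{9/10})$ to $O(\log T)$.

## 7 Application to Greedy Least Squares

Setting $s=s_0=d$ gives the problem of Bastani et al. (2021).

**Corollary 2.** Let $K\ge5$ and $d\ge K-1$, and let $f$ satisfy Assumption 1. For almost every $(\theta_1,\dots,\theta_K)$, greedy ridge regression has polylogarithmic regret if and only if $d\ge2K-4$. Its regret is $O(\log T)$ for $d>2K-4$ and $\widetilde\Theta(T^{2-d/(K-2)})$ for $d<2K-4$.

For five arms, the rates are as follows.

| $d$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|
| Regret | $\widetilde\Theta(T^{2/3})$ | $\widetilde\Theta(T^{1/3})$ | polylogarithmic | $O(\log T)$ |

This is consistent with the five-arm simulations of Bastani et al. (2021, Appendix F.1). There the greedy policy is poor in low dimension and among the best methods at $d=7$.

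Ordinary least squares after a fixed warm-up is also covered, conditionally on the warm-up data. Take $V_{a,0}$ and $\bar\theta_{a,0}$ to be the warm-up Gram matrix and fit. With at least $d$ nonadaptive samples per arm, Assumption 2 holds almost surely. A longer warm-up therefore changes the constants but not the exponent.

## 8 Discussion on the Assumptions

Our results concern growth in $T$ for a fixed instance. The constants and logarithmic powers depend on $d$ and $K$, and we have not optimized them. The lower bound uses the fact that Gaussian noise has full support. For $s<d$, we analyze the exact sparse least-squares fit, and we make no claim about iterative approximations such as online hard thresholding.

Within our assumptions, the exponent is undetermined only at $(K,D)=(4,3)$. There it lies between $1/2-C_1\sigma^2$ and $1/2$.

---

# Supplement

## A Additional Results

### A.1 Least-squares identities

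The optimality of $\hat\theta$ and the triangle inequality give
$$\|\hat\theta-z\|_V\le2\|\bar\theta-z\|_V\quad\text{for every }s\text{-sparse }z.\tag{2}$$
By the Sherman–Morrison formula, an observation $(x,y)$ changes $\theta^I$ to
$$\theta^I+\alpha G^Ix,\qquad \alpha=\frac{y-\langle x,\theta^I\rangle}{1+x^\top G^Ix}.\tag{3}$$
Given the past and $x$, the scalar $\alpha$ is Gaussian with density at most $C$. Also, $G^Ix\neq0$ almost surely. Hence, almost surely, an arm that has been pulled never has the same estimate as another arm.

### A.2 Concentration bounds

The following standard facts hold for any adapted covariates with $|x_t|\le R$.

**Lemma 4.** Fix an arm $a$ and $\delta\in(0,1/2)$. Put $\lambda=\lambda_{\min}(V_{a,0})$ and $\Gamma_t=d\log(1+R^2t/\lambda)$.

(i) With probability at least $1-\delta$, for all $t$,
$$\|\bar e_{a,t}\|_{V_{a,t}}\le\|\bar e_{a,0}\|_{V_{a,0}}+\sigma\sqrt{\Gamma_t+2\log(1/\delta)}.$$

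(ii) Let $h_t=x_t^\top V_{a,t-1}^{-1}x_t$. With sums over the rounds $t\le T$ in which $a_t=a$,
$$\sum h_t\le\Big(1+\frac{R^2}{\lambda}\Big)\Gamma_T,\qquad \mathbb E\sum\langle x_t,\bar e_{a,t-1}\rangle^2\le\Big(1+\frac{R^2}{\lambda}\Big)\big(\|\bar e_{a,0}\|^2_{V_{a,0}}+\sigma^2\Gamma_T\big).$$

(iii) Let $\chi_t$ be adapted indicators with conditional means $m_t$. With probability at least $1-2\delta$, all partial sums satisfy
$$\sum\chi_t\le2\sum m_t+\log(1/\delta),\qquad\sum m_t\le2\sum\chi_t+2\log(1/\delta).$$

(iv) Suppose also that $m_t\in\{0\}\cup[p,1]$ for some $p>0$, and that $x_t$ has conditional density at most $2f_+$. With probability at least $1-\delta$, all partial sums satisfy
$$\lambda_{\min}\Big(\sum\chi_tx_tx_t^\top\Big)\ge c\sum m_t-C\log(1/\delta),$$
where $c,C$ depend only on $p,f_+,R,d$.

*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,
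$$\Big\|\sum_{u\le t:\,a_u=a}x_u\xi_u\Big\|^2_{V_{a,t}^{-1}}\le\sigma^2\Big(\log\frac{\det V_{a,t}}{\det V_{a,0}}+2\log\frac1\delta\Big).$$
This gives (i), because $V_{a,t}\bar e_{a,t}=V_{a,0}\bar e_{a,0}+\sum x_u\xi_u$.

Part (ii) is the classical potential argument (see Lai and Wei 1982). We have $h_t\le R^2/\lambda$ and $\sum h_t/(1+h_t)\le\sum\log(1+h_t)\le\Gamma_T$. With $g=\langle x_t,\bar e_{a,t-1}\rangle$, a pull changes $\|\bar e\|_V^2$ by $\xi_t^2-(\xi_t-g)^2/(1+h_t)$. The conditional mean of this change is $(\sigma^2h_t-g^2)/(1+h_t)$. Summing proves (ii).

For (iii), apply Ville's inequality to the supermartingales $\exp(\sum\chi_t-2\sum m_t)$ and $\exp(\frac12\sum m_t-\sum\chi_t)$.

For (iv), choose $\eta$ so that $|\langle x_t,z\rangle|<\eta$ has conditional probability at most $p/2$ for every unit $z$. Apply (iii) to $\chi_t\mathbf 1\{|\langle x_t,z\rangle|\ge\eta\}$ for each $z$ in an $\eta/(2R)$-net of the sphere. Every round counted for $z$ contributes at least $\eta^2/4$ in each direction that $z$ covers. ∎

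### A.3 Marginals of convex bodies

We also use a weak form of an inequality of Rogers and Shephard (1958).

**Lemma 5.** Let $x$ be uniform on a convex body $Q\subset\mathbb R^d$, and let $B$ be a linear map onto a $q$-dimensional space. Then $Bx$ has density at most $2^d/\operatorname{vol}_q(BQ)$.

*Proof.* The density $h(z)$ is proportional to the volume of the fiber of $Q$ over $z$. For $z,z_0\in BQ$, the fiber over $(z+z_0)/2$ contains a half-scale copy of the fiber over $z_0$. Thus $h\ge2^{q-d}h(z_0)$ on a set of volume $2^{-q}\operatorname{vol}_q(BQ)$. Now use $\int h=1$. ∎

## B Proofs of Main Results

Throughout, $t$ is large and $\ell=\log t$, so that $\ell^C$ absorbs constants.

### B.1 Proof of Lemma 1

Let $\nu$ be the uniform distribution on the unit ball, and let $\mathcal C_b$ be the cell of arm $b$. Cells are cones, so $c\,\nu(\mathcal C_b)\le p_b(v)\le C\nu(\mathcal C_b)$. We may assume $\nu(\mathcal C_a)>0$. Write $e_b=v_b-\theta_b$.

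**Step 1: discarding negligible cells.** Consider the $K$ disjoint intervals
$$\big[\nu(\mathcal C_a)(4K)^{-i-1},\ \nu(\mathcal C_a)(4K)^{-i}\big),\qquad 0\le i<K.$$
One of them contains none of the numbers $\nu(\mathcal C_b)$. Let $m$ be its right endpoint, and let $S=\{b:\nu(\mathcal C_b)\ge m\}$. Then $a\in S$, $m\ge cp_a(v)$, and the cells outside $S$ have total $\nu$-mass at most $m/4$.

For $b\in S$, define the convex body
$$Q_b=\{x:|x|\le1,\ \langle x,v_b-v_{b'}\rangle\ge0\text{ for all }b'\in S\}.$$
The vectors $v_b$, $b\in S$, are distinct, so ties among them form a null set. Consequently,
$$\nu(Q_b\setminus\mathcal C_b)\le m/4\le\nu(Q_b)/4.\tag{4}$$
Put $\epsilon=\max_{b\in S}\max_{x\in Q_b}|\langle x,e_b\rangle|$.

**Step 2: for small $\epsilon$, we have $|e_b|\le C\epsilon$ for all $b\in S$.** This is immediate if $|S|=1$. Otherwise, let $W$ be the span of the differences $\theta_b-\theta_{b'}$ over $S$, so that $\dim W=|S|-1$.

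For each $b\in S$, choose a unit vector $z_b\in W$ on which all $v_{b'}$, $b'\in S\setminus\{b\}$, take the same value. This imposes only $|S|-2$ linear equations. Choose its sign so that $v_b$ takes no larger value. Then $z_b\in Q_{b'}$ for every $b'\ne b$. It follows that
$$|\langle z_b,\theta_{b'}-\theta_{b''}\rangle|\le2\epsilon\qquad(b',b''\in S\setminus\{b\}).$$
So $z_b$ is within $C\epsilon$ of a unit normal, in $W$, to the facet opposite $\theta_b$.

Any $|S|-1$ facet normals of a simplex form a basis. For small $\epsilon$, the vectors $\{z_b:b\ne b'\}$ thus form a basis of $W$ with bounded inverse. They all lie in $Q_{b'}$, so $|P_We_{b'}|\le C\epsilon$.

Next, take a unit vector $z\perp W$. The vectors $P_Wv_b$ are affinely independent for small $\epsilon$. Hence there is $w\in W$ such that all $v_b$, $b\in S$, take the same value at $x=z+w$. Then $x/|x|$ lies in every $Q_b$, and
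$$|\langle w,\theta_b-\theta_{b'}\rangle|=|\langle x,\theta_b-\theta_{b'}\rangle|\le2\epsilon|x|.$$
This gives $|w|\le C\epsilon|x|$, so $|w|\le1$ and $|x|\le2$. Finally, $|\langle z,e_b\rangle|\le2\epsilon+|P_We_b|\le C\epsilon$.

**Step 3: conclusion.** By Step 2, there is a constant $\epsilon_0>0$ such that $\epsilon\le\epsilon_0$ implies $|e_b|\le\delta_0$ on $S$. In that case, (1) gives $Q_a\supseteq\mathcal B_a$, and (4) gives $p_a(v)\ge p_1$ for a suitable constant $p_1$.

So $p_a(v)<p_1$ forces $\epsilon>\epsilon_0$. Let $b$ attain $\epsilon$. Since $0\in Q_b$, the image of $Q_b$ under $\langle\cdot,e_b\rangle$ has length at least $\epsilon_0$. By Lemma 5, $|\langle x,e_b\rangle|<2^{-d-3}\epsilon_0$ on at most a quarter of $Q_b$. By (4), at least half of $Q_b$ lies in $\mathcal C_b$ and has error at least $2^{-d-3}\epsilon_0$. This set has probability at least $cm\ge cp_a(v)$. ∎

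### B.2 Proof of Theorem 1

We use Lemma 4 with $\delta=t^{-d-2}$. Apply part (iii) to the pulls of every arm from every starting time. For every interval of times $u<t$, we obtain
$$\sum_u\mathbf 1\{a_{u+1}=a\}\le2\sum_up_{a,u}+C\ell,\qquad\sum_up_{a,u}\le2\sum_u\mathbf 1\{a_{u+1}=a\}+C\ell.\tag{5}$$

Part (i) and (2) give $\|e_{a,u}\|^2_{V_{a,u}}\le C\ell$. By Cauchy–Schwarz and part (ii),
$$\sum_{u\le t}\langle x_u,e_{a_u,u-1}\rangle^2\le C\ell^2.$$
At most $C\ell^2$ rounds therefore have prediction error of magnitude at least $c_1$. Part (iii) and Lemma 1 now yield
$$\sum_{u<t}p_{a,u}\mathbf 1\{p_{a,u}<p_1\}\le C\ell^2.$$

Apply part (iv) to $\chi_{u+1}=\mathbf 1\{a_{u+1}=a,\ p_{a,u}\ge p_1\}$. Together with (5), this gives $\lambda_{\min}(V_{a,u})\ge cN_{a,u}-C\ell^2$. Since also $V_{a,u}\succeq V_{a,0}$, we have $\lambda_{\min}(V_{a,u})\ge c(1+N_{a,u})/\ell^2$. The error bound follows.

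We used $O(t)$ events, so their intersection has probability at least $1-t^{-d}$. We call this intersection $\mathcal E_t$; it includes (5). ∎

### B.3 Proofs of Lemmas 2 and 3

For Lemma 2(i), assume $\Delta>0$. Let $w'$ be the point of the convex hull nearest to $w$, and put $n=(w-w')/\Delta$. Then $\langle n,w'-v_b\rangle\ge0$ for $b\in H$. Let $W$ be the span of the differences of the $v_b$, so that $\dim W\le k$. For $x=n/2+z$ with $|z|\le1/4$,
$$\langle x,w-v_b\rangle\ge\Delta/4-C|P_Wz|.$$
The right side is positive on a set of volume at least $c\min(1,\Delta)^k$.

For (ii), let $W$ be the direction space of $\mathcal A_a$. Uniformly over $w'\in\mathcal O$,
$$\max_{b\ne a}\langle x,\theta_b\rangle\ge\langle x,w'\rangle+c|P_Wx|.$$
So arm $a$ can win only if $|P_Wx|\le C(r+\epsilon)$. This has probability at most $C(r+\epsilon)^k$. ∎

For Lemma 3, let $I$ be the selected set. If $I=J$, the first alternative holds. Otherwise there is $i\in I\setminus J$, and $|\hat\theta_i|\le r$ because $\mathcal A_a\subseteq\mathbb R^J$.

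The vector $g=V(\hat\theta-\bar\theta)$ vanishes on $I$. For $j\notin I$, setting coordinate $i$ to zero and coordinate $j$ to any value $z$ preserves $s$-sparsity. Optimality gives
$$0\le2zg_j+\lambda_{\max}(V)(z^2+r^2).$$
Minimizing over $z$ shows that $|g_j|\le\lambda_{\max}(V)r$. Hence $|V^{-1}g|\le\sqrt d\,\kappa(V)r$. ∎

### B.4 Proof of Theorem 2

Choose $n_0=\lceil C\ell^3\rceil$ so that, on $\mathcal E_t$, an arm with at least $n_0$ pulls is $\delta_0$-accurate. Put $t'=\lfloor t/2\rfloor$.

Suppose that $\mathcal E_t$ holds and every arm has at least $n_0$ pulls at time $t'$. By (1) and (5), each arm has at least $ct$ pulls at time $t$. By Theorem 1, the policy is then settled, for a suitable $c_0$. It remains to bound, for each arm $a$, the probability of
$$\mathcal S_a=\mathcal E_t\cap\{N_{a,t'}<n_0\}.$$

**Step 1: a long run.** Call an arm *heavy* once it has $n_1=\lceil\ell^{12}\rceil$ pulls. On $\mathcal E_t$, heavy arms have error at most $\ell^{-4}$. Call a round *light* if the arm pulled is not yet heavy. Let $\pi_u$ be the conditional probability that round $u+1$ is light.

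There are at most $Kn_1$ light rounds. So the first $t'$ rounds contain $2L$ consecutive non-light rounds, where $L=\lceil t\ell^{-13}\rceil$. During this run, the set $H$ of heavy arms is constant and nonempty. On $\mathcal S_a$, it excludes $a$.

By (5), $\sum\pi_u\le C\ell$ over the run. By (1), $p_{b,u}\ge2p_*-\pi_u$ for $b\in H$. So, again by (5), each heavy arm is pulled at least $cL$ times in the first half of the run. Throughout the second half, Theorem 1 gives
$$|e_{b,u}|\le\ell^9t^{-1/2},\qquad\lambda_{\min}(V_{b,u})\ge t\ell^{-14}\qquad(b\in H).\tag{6}$$

**Step 2: entering a fixed tube.** At some time $u$ in the second half, $\pi_u\le C\ell/L$. A round is light whenever $a$ beats all heavy arms. Lemma 2(i) and (6) therefore imply
$$\operatorname{dist}(\hat\theta_{a,u},\mathcal A_a)\le\ell^Ct^{-1/\max(k,2)}.$$
Since $N_{a,u}<n_0$, we have $\kappa(V_{a,u})\le C\ell^3$. By Lemma 3, there is $I\in\{J,[d]\}$ with $|I|\ge D$ and
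$$\operatorname{dist}(\theta^I_{a,u},\mathcal A_a)\le\ell^Ct^{-1/\max(k,2)}.\tag{7}$$

The next lemma, proved in Section B.5, bounds the probability of this event.

**Lemma 6.** Let $\tau$ be the first time $u$ at which $N_{a,u}\ge n_0$ or some heavy arm has error above $\ell^{-4}$. For $I\in\{J,[d]\}$ and $1/t\le r\le1/2$,
$$\mathbb P\Big(\min_{u\le\tau\wedge t}\operatorname{dist}(\theta^I_{a,u},\mathcal A_a)\le r\Big)\le\ell^Cr^{|I|-k}.$$

On $\mathcal S_a$, we have $\tau>t'$. Thus (7) gives
$$\mathbb P(\mathcal S_a)\le\ell^Ct^{-(D-k)/\max(k,2)}.$$
Adding $\mathbb P(\mathcal E_t^c)\le t^{-d}$ proves the theorem for $K\ge4$, and for $K=3$ with $D\ge4$.

**Step 3: three arms with $D\le3$.** Since $s_0\ge2$, either $s=s_0$ or $s=d$. Put $I=J$ in the first case and $I=[d]$ in the second. Every $\delta_0$-accurate estimate equals $\theta^I$.

If $|H|=1$, arm $a$ beats the heavy arm on a half-space. Then $\pi_u\ge c$, contradicting Step 1. So we may take $a=3$ and $H=\{1,2\}$.

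Call a time *calm* if (6) holds for $b=1,2$ and $|\hat\theta_{3,u}|\le\ell^2$. On $\mathcal S_3$, there are $L$ consecutive calm times without a pull of arm 3. Fix $u_0<t$. Let $\zeta$ be the first time $u\ge u_0$ such that $u=t$, or $u$ is not calm, or arm 3 has been pulled after $u_0$. We claim that
$$\mathbb E[\zeta-u_0\mid\mathcal F_{u_0}]\le\ell^Ct^{3/4}.\tag{8}$$
Given (8), Markov's inequality shows that a block of $\lceil t^{4/5}\rceil$ such times has conditional probability at most $1/2$. Iterating over blocks and summing over starting times gives $\mathbb P(\mathcal S_3)\le t^{-2}$.

To prove (8), condition on $\mathcal F_{u_0}$ and put $w=\hat\theta_{3,u_0}$. Fix a two-dimensional subspace of $\mathbb R^I$ containing $\theta_1-\theta_2$. Let $U_u$ be the determinant of the projections of $\theta^I_{1,u}-w$ and $\theta^I_{2,u}-w$ onto it. For $u_0\le u<\zeta$, $|U_u|$ is at most $C$ times the distance from $w$ to the segment $[\hat\theta_{1,u},\hat\theta_{2,u}]$. Lemma 2(i) gives $p_{3,u}\ge c_2\min(1,|U_u|)$.

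Put $\rho=t^{-3/4}$. Call $u\in[u_0,\zeta)$ *quiet* if $p_{3,u}\le c_2\rho$, in which case $|U_u|\le\rho$. Since $\mathbb E\sum_{u_0\le u<\zeta}p_{3,u}\le1$, the expected number of non-quiet times is at most $C/\rho$.

By (3), a pull of $b\in\{1,2\}$ changes $U_u$ by
$$\Delta U=\frac{\xi-\langle x,e_{b,u}\rangle}{1+x^\top G_b^Ix}\,\langle x,G_b^Im_b\rangle.$$
Here $m_b\in\mathbb R^I$ is a rotation of the projection of $\hat\theta_{3-b,u}-w$. Hence $|m_b|\le C\ell^2$ and $|m_1|+|m_2|\ge c$. Also, $c|m_b|/t\le|G_b^Im_b|\le\ell^C/t$. In particular, (6) gives $|\mathbb E[\Delta U\mid\mathcal F_u]|\le\ell^Ct^{-3/2}$.

At a quiet time, the arm with the larger $|m_b|$ is pulled with probability at least $p_*$. With probability at least $p_*/2$, it is pulled at an $x$ with $|\langle x,G^I_bm_b\rangle|\ge c/t$. Requiring also $\sigma\le|\xi|\le2\sigma$, we see that $c/t\le|\Delta U|\le\rho$ with probability at least $c$.

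The function $\phi(z)=\sqrt{z^2+\rho^2}$ is convex and 1-Lipschitz, and $\phi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$. Therefore
$$\mathbb E[\phi(U_{u+1})-\phi(U_u)\mid\mathcal F_u]\ge\frac{c}{\rho t^2}\mathbf 1\{u\text{ quiet}\}-\ell^Ct^{-3/2}.$$
By (6), $|U_u-U_{u_0}|\le\ell^Ct^{-1/2}$ before $\zeta$. The last increment is at most $\ell^Ct^{-1}(1+\max_{u_0<u\le t}|\xi_u|)$, whose mean is at most $\ell^C/t$. Summing the drift inequality up to $\zeta$ bounds the expected number of quiet times by $\ell^C\rho t^{3/2}$. This proves (8). ∎

### B.5 Proof of Lemma 6

Let $E$ be the orthogonal complement, within $\mathbb R^I$, of the direction space of $\mathcal A_a$. Its dimension is $q=|I|-k\ge1$. For any $b\ne a$, put $Z_u=P_E(\theta^I_{a,u}-\theta_b)$. Then $|Z_u|=\operatorname{dist}(\theta^I_{a,u},\mathcal A_a)$, and $Z_0\ne0$ by Assumption 2. By (3), a pull of $a$ gives
$$Z_{u+1}=Z_u+\alpha Bx,\qquad B=P_EG^I.$$

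**Step 1: the jump direction is spread out.** Condition on $\mathcal F_u$ with $u<\tau$. Let $H$ be the current set of heavy arms, and define
$$Q=\{x:|x|\le R,\ \langle x,\hat\theta_a-\hat\theta_b\rangle\ge0\text{ for all }b\in H\}.$$
Arm $a$ is pulled only on $Q$, and almost every point of $Q$ leads to a light round. Since $Q$ is a cone intersected with a ball, $\operatorname{vol}(Q)\le C\pi_u$. We may assume that this volume is positive.

Let $\mathcal N$ be the subspace on which all $\hat\theta_b$, $b\in H$, take the same value. If $|H|\le1$, it is $\mathbb R^d$. For $x\in\mathcal N$ with $|x|\le1$, either $x$ or $-x$ belongs to $Q$.

A unit vector $z\in E$ is orthogonal to all true differences of heavy arms. These arms are affinely independent and $\ell^{-4}$-accurate, so $|z-P_{\mathcal N}z|\le C\ell^{-4}$. Moreover, $z\in\mathbb R^I$ and $\lambda_{\max}(V_{a,u})\le C\ell^3$. Thus
$$|P_{\mathcal N}B^\top z|\ge\langle G^Iz,P_{\mathcal N}z\rangle\ge\langle G^Iz,z\rangle-C\ell^{-4}\ge c\ell^{-3}.$$

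So $B$ maps the unit ball of $\mathcal N$ onto a set containing the ball of radius $c\ell^{-3}$ in $E$. It follows that $\operatorname{vol}_q(BQ)\ge c\ell^{-3q}$. By Lemma 5, the measure
$$\mathbb P(a_{u+1}=a,\ Bx_{u+1}\in\cdot\mid\mathcal F_u)$$
has density at most $\ell^C\pi_u$. It is supported in a ball of constant radius.

**Step 2: a moment inequality.** Put $\psi(z)=1/(|z|+r)$. We show that
$$\mathbb E\big[\psi(Z_{u+1})^q\,\mathbf 1\{a_{u+1}=a\}\mid\mathcal F_u\big]\le\ell^C\pi_u\big(1+\psi(Z_u)^{q-1}\big).\tag{9}$$
The event $|Z_{u+1}|>1$ contributes at most $\pi_u$. The event $|Bx|\le r$ contributes at most $\ell^C\pi_u$, since $\psi\le1/r$.

For the rest, we use the bounded density of $\alpha$ and pass to polar coordinates. The contribution is at most $\ell^C\pi_u$ times
$$\int_{r\le|z|\le C}\int_{\mathbb R}\big(\psi^q\mathbf 1_{|\cdot|\le1}\big)(Z_u+\alpha z)\,d\alpha\,dz=2\int_r^C\varrho^{q-2}d\varrho\int_{|z|\le1}\frac{\psi(z)^q}{|z-Z_u|^{q-1}}\,dz.$$
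The first integral on the right is at most $C\ell$. Split the second at $|z-Z_u|=1/(2\psi(Z_u))$.

- Inside this ball, $\psi(z)\le2\psi(Z_u)$. The contribution is at most $C\psi(Z_u)^{q-1}$.
- Outside it, $|z-Z_u|^{1-q}\le C\psi(Z_u)^{q-1}$. Also, $\int_{|z|\le1}\psi^q\le C\ell$.

This proves (9).

**Step 3: summing over light rounds.** Let $Y=\max_{u\le\tau\wedge t}\psi(Z_u)$, which is bounded by $1/r$. The process $Z_u$ moves only when $a$ is pulled, so (9) gives
$$\mathbb EY^q\le|Z_0|^{-q}+\ell^C\,\mathbb E\sum_{u<\tau\wedge t}\pi_u\big(1+\psi(Z_u)^{q-1}\big).$$
Inside the expectation, we may replace $\pi_u$ by the indicator that round $u+1$ is light. There are at most $Kn_1$ light rounds. Hence
$$\mathbb EY^q\le\ell^C(1+\mathbb EY^{q-1})\le\ell^C\big(1+(\mathbb EY^q)^{1-1/q}\big).$$
Thus $\mathbb EY^q\le\ell^C$, with a larger $C$. Markov's inequality gives $\mathbb P(Y\ge1/(2r))\le\ell^Cr^q$. ∎

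### B.6 Proof of Theorem 3

Put $\epsilon_t=\max_a|e_{a,t}|$. If round $t+1$ selects $a$ when a different arm $b$ is optimal, then
$$0\le\langle x_{t+1},\theta_b-\theta_a\rangle\le2R\epsilon_t.$$
This has conditional probability at most $C\epsilon_t$. The conditional regret is therefore at most $C\epsilon_t^2$.

If the policy is settled at time $t\geq1$, then $\kappa(V_{a,t})\le C$ for every arm. By (2) and then (1),
$$\epsilon_t^2\le C\sum_a|\bar e_{a,t}|^2\le C\,\mathbb E\big[\langle x_{t+1},\bar e_{a_{t+1},t}\rangle^2\mid\mathcal F_t\big].$$
By Lemma 4(ii), the settled rounds contribute $O(\log T)$ in total. Every other round contributes at most a constant. So
$$\operatorname{Regret}(T)\le C\log T+C\sum_{t<T}\mathbb P(\text{not settled at time }t).$$

By Theorem 2, the sum is bounded if $K=3$ or $D>2k$. Otherwise it is $\widetilde O(T^{2-D/k})$. ∎

### B.7 Proof of Theorem 4

We starve arm $K$. Let $\Sigma=\operatorname{conv}\{\theta_b:b<K\}$. No coordinate in $J$ vanishes identically on $\Sigma$, so there is a relative interior point $o$ with support exactly $J$. Put $\mathcal O=(o+\Sigma)/2$. The following lemma is proved in Section B.8.

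**Lemma 7.** For every $n$, there are an integer $m$ and constants $c_n,C_n>0$ with the following property. For all small $r$, with probability at least $c_nr^{D-k}$, the state at time $m$ satisfies:

- $\operatorname{dist}(\hat\theta_{K,m},\mathcal O)\le r$;
- for every $b<K$, the eigenvalues of $V_{b,m}$ lie in $[n,C_n]$, and $\|\bar e_{b,m}\|_{V_{b,m}}\le1$.

Take $r=T^{-1/k}$ and a large constant $n\ge R^2$. Start from such a state and reset the clock to zero. Put $\epsilon_u=\max_{b<K}|e_{b,u}|$. While arm $K$ is not pulled, Lemma 2(ii) gives
$$p_{K,u}\le C(r+\epsilon_u)^k.\tag{10}$$
Fix $\delta_1\le\delta_0$ so that the right side is at most $p_*$ whenever $r,\epsilon_u\le\delta_1$. Let $\tau$ be the first time that $\epsilon_u>\delta_1$.

**Step 1: a conditioned process.** Define a law $\mathbb Q$ as follows. If $p_{K,u}\le p_*$, draw the next covariate from $f$ conditioned on avoiding the cell of $K$. Otherwise, draw it from $f$. The noise is unchanged.

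Under $\mathbb Q$, the covariates have conditional density at most $2f_+$. Up to time $\tau$, arm $K$ is never pulled. By (1), each other arm is pulled with conditional probability at least $p_*$ in these rounds.

We now use a local induction like that of Ma et al. (2023). By Lemma 4(i) and (iv), with $\mathbb Q$-probability at least $3/4$,
$$\lambda_{\min}(V_{b,u})\ge n+cu-C,\qquad\|\bar e_{b,u}\|^2_{V_{b,u}}\le C\log(2+u)$$
for all $u\le\tau$ and $b<K$. These constants do not depend on $n$. For large $n$, (2) gives
$$\epsilon_u^2\le\frac{C\log(2+u)}{n+u}<\delta_1^2.\tag{11}$$
Hence $\tau=\infty$ on this event.

**Step 2: the probability of no pull.** If $k\ge3$, then (10) and (11) give $\sum_{u<T}p_{K,u}\le C$.

If $k=2$, we need a sharper estimate. Let $C_1$ denote constants that depend only on $f$ and the $\theta_a$. On the event of Step 1, $\kappa(V_{b,u})\le C_1$ for all $u$ beyond some constant. For these $u$, (2) gives $\epsilon_u^2\le C_1\sum_{b<K}|\bar e_{b,u}|^2$.

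For $u<\tau$, the bounds on the density and on the pull probabilities give
$$|\bar e_{b,u}|^2\le C_1\,\mathbb E_{\mathbb Q}\big[\langle x_{u+1},\bar e_{b,u}\rangle^2\mathbf 1\{a_{u+1}=b\}\mid\mathcal F_u\big].$$
By Lemma 4(ii),
$$\mathbb E_{\mathbb Q}\sum_{u<\tau\wedge T}\sum_{b<K}|\bar e_{b,u}|^2\le C+C_1\sigma^2\log T.$$
Markov's inequality now shows that, with $\mathbb Q$-probability at least $1/2$, we have $\tau\geq T$ and $\sum_{u<T}p_{K,u}\le C+C_1\sigma^2\log T$.

On paths with $\tau\geq T$ and no pull of arm $K$, the likelihood ratio over the first $T$ rounds is
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{u<T}(1-p_{K,u})\ge\exp\Big(-2\sum_{u<T}p_{K,u}\Big).$$
Combine this with Lemma 7. Arm $K$ is not pulled in rounds $m+1,\dots,m+T$ with probability at least $cT^{-(D-k)/k}$ if $k\ge3$. If $k=2$, there is an additional factor $T^{-C_1\sigma^2}$.

**Step 3: regret.** On this event, each of the $T$ rounds costs at least
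$$\Big(\langle x_u,\theta_K\rangle-\max_{b<K}\langle x_u,\theta_b\rangle\Big)_+.$$
Under $\mathbb P$, these variables are bounded and i.i.d. with positive mean. By Hoeffding's inequality, their sum exceeds $cT$ except with probability $e^{-cT}$. This is negligible compared with the probability in Step 2. Since $1-(D-k)/k=2-D/k$ and $m$ is constant, the theorem follows. ∎

### B.8 Proof of Lemma 7

A *script* is a finite sequence of covariate–reward pairs, with all covariates in the open unit ball. It determines the arms pulled and the final state. We construct one script that reaches the desired state exactly, and then perturb it.

**Step 1: moving one arm.** Suppose arm $b$, with Gram matrix $V$, wins on a nonempty open subset of the unit ball. Let $z$ be any $s$-sparse target. We construct a script
$$(x_0,Y),\ (x_1,y_1),\ \dots,\ (x_M,y_M),\ (x_0,-Y)$$
that pulls only $b$ and ends with $\bar\theta_b=\hat\theta_b=z$ and $\lambda_{\min}(V_b)>n$.

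Choose $x_1,\dots,x_M$ with no zero coordinates and with $\lambda_{\min}(\sum_{i\geq1}x_ix_i^\top)\ge n$. For $|I|=s$ and $0\le i\le M$, let $\widetilde G_i^I$ be the padded inverse associated with $V+\sum_{1\le j\le i}x_jx_j^\top$.

Choose $x_0\ne0$ in the winning set such that, for each $i$:

- the numbers $\gamma_i^I=x_0^\top\widetilde G_i^Ix_0$ are distinct for distinct $I$;
- if $i<M$, then $\langle x_{i+1},\widetilde G_i^Ix_0\rangle\ne0$ for every $I$.

These requirements exclude only finitely many proper algebraic sets. Let $I_i$ maximize $\gamma_i^I$. Flip the signs of the $x_{i+1}$ so that $\langle x_{i+1},\widetilde G_i^{I_i}x_0\rangle>0$. This changes none of the matrices.

The terms $\pm Y$ cancel in the final value of $\bar\theta_b$. Since the $x_i$ span $\mathbb R^d$, we can choose $y_1,\dots,y_M$, independently of $Y$, to make that value $z$.

Now let $Y\to\infty$. After the pair with index $i$, the Sherman–Morrison formula shows that the fit on $I$ is
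$$\frac{Y}{1+\gamma_i^I}\,\widetilde G_i^Ix_0+O(1).$$
Its loss is $-Y^2\gamma_i^I/(1+\gamma_i^I)+O(Y)$, up to a term independent of $I$. For large $Y$, the set $I_i$ is thus the unique minimizer, and $b$ wins strictly at the next covariate. For the last pair, this uses $\gamma_M^{I_M}>0$.

**Step 2: moving all arms.** Choose $x^*$ in the open unit ball with $P_{\mathbb R^J}x^*\ne0$, and not orthogonal to any nonzero difference of initial estimates. Since $|J|\ge2$, there are distinct $z_1,\dots,z_K\in\mathbb R^J$ with a common norm exceeding $\max_b|\theta_b|$ and with
$$\max_b\langle x^*,z_b\rangle<\min_b\langle x^*,\hat\theta_{b,0}\rangle.$$

Repeatedly move the arm $b$ that wins near $x^*$ to $z_b$. The winner is always an arm that has not yet moved. After $K$ moves, all estimates lie on one sphere.

An arm at $z_b$ wins strictly near $z_b/(2|z_b|)$, provided the other estimates are different points of no larger norm. We can therefore move the arms, one at a time, to their final targets: $\theta_b$ for $b<K$, and $o$ for arm $K$. Let $m$ be the length of the whole script.

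**Step 3: perturbation.** Within each move, the selected supports are unique minimizers, so the estimates depend continuously on the script. At the end of a move, continuity follows from (2), because the target is $s$-sparse. All comparisons with the winning arm are strict, except for ties between identical initial estimates, which a perturbation does not affect.

Hence every script in a small neighborhood $\mathcal U$ pulls the same arms and satisfies the required bounds for $b<K$. The joint density of covariates and rewards is bounded below on $\mathcal U$.

Put $I=J$ if $s=s_0$, and $I=[d]$ otherwise, so that $|I|=D$. The map from scripts to $\theta^I_{K,m}\in\mathbb R^I$ is smooth on $\mathcal U$ and equals $o$ at the constructed script. Its derivatives in the rewards include the vectors $G^Ix_i$, which span $\mathbb R^I$. It is therefore a submersion. Consequently, the measure
$$\mathbb P(\text{script}\in\mathcal U,\ \theta^I_{K,m}\in\cdot\,)$$
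dominates a constant multiple of Lebesgue measure on a neighborhood of $o$ in $\mathbb R^I$.

The set $\mathcal O$ contains a neighborhood of $o$ in the $k$-dimensional space $\mathcal A_K$. So, with probability at least $cr^{D-k}$, the script lies in $\mathcal U$ and $\operatorname{dist}(\theta^I_{K,m},\mathcal O)\le r$.

If $s=s_0$, then $\hat\theta_{K,m}$ is close to $o$, so it has support $J$ and equals $\theta^J_{K,m}$. If $s>s_0$, then $\theta^I_{K,m}=\bar\theta_{K,m}$, and (2) gives $\operatorname{dist}(\hat\theta_{K,m},\mathcal O)\le Cr$. Rescaling $r$ completes the proof. ∎
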